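# Sharp Conditioning Thresholds for Oracle Recovery in Quadratic Measurements Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan, Sun, Yan and Zhou analyzed least squares for $n$ quadratic measurements of a $p$-dimensional signal under a two-sided frame condition with constants $\lambda\le\eta$. They obtained the error rate $\sqrt{p\log(1+2n)/n}$, and their algorithmic guarantee requires $\eta<3\lambda$. We find the exact limits of such guarantees, for real and complex signals. If $\eta<(3+2\sqrt2)\lambda$, every second-order stationary point attains the minimax rate $\sqrt{p/n}$, at every noise level. The underlying deterministic bound has the best possible constant when $\eta\ge(1+\sqrt2)\lambda$. With spectral initialization, the admissible range extends to $\eta<9\lambda$. Both thresholds are sharp in every dimension $p\geq 2$: above the first there can be a spurious local minimizer, and above the second the spectral initial point can itself be one. Below the thresholds, and for small enough noise, a gradient Newton method converges quadratically to the global least squares estimator.

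**MR(2000) Subject Classification** 90C26, 90C30, 62J02

## 1 Introduction

Diffraction experiments and quantum state tomography record quantities that depend quadratically on the object of interest. Generalized phase retrieval [23] treats these problems together, and its statistical version is quadratic measurements regression [6]. Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $p\ge2$. One observes
$$b_i=z^HA_iz+\varepsilon_i,\qquad i=1,\dots,n, \tag{QMR}$$
where the $A_i\in\mathbb F^{p\times p}$ are known Hermitian matrices, $z\in\mathbb F^p\setminus\{0\}$ is the signal, and the $\varepsilon_i$ are real errors. The least squares estimator is
$$\hat x\in\operatorname*{argmin}_{x\in\mathbb F^p}\ f(x):=\frac1{4n}\sum_{i=1}^n(x^HA_ix-b_i)^2. \tag{1.1}$$
Since $f$ is nonconvex, a guarantee for $\hat x$ need not apply to the point that an algorithm returns. We ask how well conditioned the measurements must be for local search to have the *oracle property* of finding $\hat x$.

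### 1.1 Related work

**(a) Theoretical analysis.** The closest work is that of Fan, Sun, Yan and Zhou [7]. They take $\mathbb F=\mathbb R$ and assume
$$\lambda\|u\|^2\|v\|^2\le\frac1n\sum_{i=1}^n\langle u,A_iv\rangle^2\le\eta\|u\|^2\|v\|^2\qquad\text{for all }u,v. \tag{1.2}$$
Their Theorem 3.1 gives $\hat x$ the rate $\sqrt{p\log(1+2n)/n}$. Their Theorems 5.1 and 5.2 transfer this guarantee to an algorithm when $\eta<3\lambda$ and the noise is small. The constant 3 comes from testing the Hessian in the direction $x-z$, as in [8, 19], and we know of no larger constant under (1.2). It excludes every design with positive semidefinite $A_i$ (Lemma 2.1), and therefore standard phase retrieval, fusion frames and positive operator-valued measures.

Sharp thresholds are known under the restricted isometry property (RIP) in the Frobenius norm. Zhang, Sojoudi and Lavaei [25] proved that the critical condition number in rank one is 3. Zhang [24] and McRae and Zhang [14] treated noise, higher rank and regularization. McRae relaxed RIP by overparametrizing positive semidefinite designs [12], and by imposing the upper bound only on a tangent space, with condition number below $6/(\sqrt5+2)$ [13]. Condition (1.2) is instead a bi-Lipschitz condition in the nuclear norm, a metric studied for phase retrieval in [1]. Converting it to the Frobenius norm costs a factor of two, so these results do not improve the constant in [7].

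Rates without logarithms are known for several random designs [4, 5, 10]. We remove the logarithm by the standard net argument, as in [4], and claim no novelty for that step.

**(b) Algorithmic development.** One family of methods refines a spectral initial point [3, 11, 15, 21], with guarantees for random measurements or small RIP constants. Another uses the global geometry of $f$. It includes the trust-region method of [18] and the gradient regularized Newton method (GRNM) of [7]. Line searches along gradient, Newton and negative curvature directions are analyzed in [17], and complexity bounds for strict saddle functions appear in [9, 16]. Our algorithm combines these known ingredients, with the two-phase form of [7] and the treatment of the complex phase from [18]. What is new is the range of designs on which it provably works.

### 1.2 Contributions

Throughout, let
$$\Delta:=\lambda-(3-2\sqrt2)\eta,$$
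so that $\Delta>0$ exactly when $\eta/\lambda<3+2\sqrt2\approx5.83$.

I. If $\Delta>0$, then for every noise vector, every second-order stationary point $x$ satisfies
$$\|xx^H-zz^H\|_*\le\frac1\Delta\Big\|\frac1n\sum_{i=1}^n\varepsilon_iA_i\Big\|.$$
This yields the minimax rate with no condition on the signal strength (Theorem 3.1 and Proposition 3.1).

II. If $\Delta>0$, a deterministic algorithm has the oracle property from every initial point. From the spectral initial point it has that property whenever $\eta<9\lambda$ (Theorem 5.1).

III. For fixed $\lambda,\eta$ and signal-to-noise ratio, a sample size proportional to $p$ suffices for quadratic convergence to $\hat x$ (Corollary 5.2). In the noisy case, [7, Theorem 5.3] obtains superlinear convergence in probability as $p^3\log(1+2n)/n\to0$.

IV. Neither $3+2\sqrt2$ nor $9$ can be increased, and the bound in I is attained whenever $1+\sqrt2\le\eta/\lambda<3+2\sqrt2$ (Theorem 6.1).

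### 1.3 Paper outline

Section 2 proves the key inequality for $f$, and Section 3 draws its statistical consequences. Section 4 describes the algorithm, whose oracle property is established in Section 5. Section 6 constructs the extremal designs, and Section 7 concludes.

## 2 Preliminaries

We regard $\mathbb F^p$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}u^Hv$, and take derivatives in this sense. For Hermitian matrices, $\langle A,W\rangle=\operatorname{tr}(AW)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The letter $C$ denotes absolute constants. Put
$$\operatorname{dist}(x,y):=\min_{\omega\in\mathbb F,\,|\omega|=1}\|x-\omega y\|,\qquad D(x,y):=\|xx^H-yy^H\|_*.$$
The set $\mathcal D:=\{xx^H-yy^H\}$ consists of the Hermitian matrices with at most one positive and at most one negative eigenvalue. Hence
$$\|W\|_*^2=2\|W\|_F^2-(\operatorname{tr}W)^2,\qquad W\in\mathcal D. \tag{2.1}$$
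Call $x,y$ *aligned* if $x^Hy\ge0$. In that case $\operatorname{dist}(x,y)=\|x-y\|$, and (2.1) gives $D(x,y)=\|x-y\|\|x+y\|$. It follows that, for all $x$,
$$\operatorname{dist}(x,z)\le\min\Big\{\frac{D(x,z)}{\|z\|},\sqrt{D(x,z)}\Big\},\qquad \big|\|x\|^2-\|z\|^2\big|\le D(x,z). \tag{2.2}$$

Define $Q(W,W'):=\frac1n\sum_i\langle A_i,W\rangle\langle A_i,W'\rangle$, $Q(W):=Q(W,W)$, and
$$Y:=\frac1n\sum_ib_iA_i,\qquad \Xi:=\frac1n\sum_i\varepsilon_iA_i,\qquad \kappa_*:=\|\Xi\|,\qquad G(x):=\frac1n\sum_i(x^HA_ix-b_i)A_i.$$
Expanding the squares gives
$$\langle G(x),W\rangle=Q(xx^H-zz^H,W)-\langle\Xi,W\rangle, \tag{2.3}$$
$$f(y)-f(x)=\tfrac12\langle G(x),yy^H-xx^H\rangle+\tfrac14Q(yy^H-xx^H), \tag{2.4}$$
$$\nabla f(x)=G(x)x,\qquad \nabla^2f(x)[h,h]=\tfrac12Q(xh^H+hx^H)+h^HG(x)h. \tag{2.5}$$
Let $\sigma(x):=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$. A point is *second-order stationary* if $\nabla f(x)=0$ and $\sigma(x)=0$.

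### 2.1 A blanket assumption and its implications

The following condition is in force in Sections 2–5.

**Assumption 2.1.** There are constants $0<\lambda\le\eta$ such that $\lambda\|W\|_*^2\le Q(W)\le\eta\|W\|_*^2$ for all $W\in\mathcal D$.

When $\mathbb F=\mathbb R$, the elements of $\mathcal D$ are the matrices $(uv^T+vu^T)/2$, which have nuclear norm $\|u\|\|v\|$. Thus Assumption 2.1 is exactly (1.2). The complex case does not reduce to (1.2) in $\mathbb R^{2p}$, because the lower bound there fails for $v=\mathrm iu$.

**Lemma 2.1.** Let $u,v$ be orthonormal, and put $a=Q\big(\frac{uu^H+vv^H}2\big)$ and $d=Q\big(\frac{uv^H+vu^H}2\big)$.

i) $|Q(W,W')|\le\eta\|W\|_*\|W'\|_*$ for all Hermitian $W,W'$. In particular, $\|G(x)\|\le\eta D(x,z)+\kappa_*$.

ii) $a+d\le\eta$ and $\dfrac{ad}{2a+d}\le(3-2\sqrt2)\eta$.

iii) If every $A_i\succeq0$, then $\eta\ge3\lambda$.

*Proof.* i) The seminorm $\sqrt Q$ is at most $\sqrt\eta$ on rank-one projections. Apply the triangle inequality to a spectral decomposition, then the Cauchy–Schwarz inequality and (2.3).

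ii) The sum and the difference of the two matrices are the projections onto $(u\pm v)/\sqrt2$. The parallelogram law gives $a+d\le\eta$. The second bound follows from
$$(a+d)(2a+d)-(3+2\sqrt2)ad=(\sqrt2a-d)^2\ge0.$$

iii) Averaging $(u^HA_iu)(v^HA_iv)\ge(\operatorname{Re}u^HA_iv)^2$ gives $a-Q\big(\frac{uu^H-vv^H}2\big)\ge d$. Hence $\eta\ge a+d\ge\lambda+2d\ge3\lambda$. ∎

For example, rank-one designs whose fourth moments are proportional to the Gaussian ones have $Q(W)\propto2\|W\|_F^2+(\operatorname{tr}W)^2$ over $\mathbb R$ and $Q(W)\propto\|W\|_F^2+(\operatorname{tr}W)^2$ over $\mathbb C$. By (2.1) their ratios $\eta/\lambda$ are 3 and 4. Our results cover these designs and allow constant-factor perturbations of $Q$.

Replacing $(A_i,z,\varepsilon_i)$ by $(\alpha A_i,\beta z,\alpha\beta^2\varepsilon_i)$ multiplies $\lambda,\eta$ by $\alpha^2$ and $\kappa_*$ by $\alpha^2\beta^2$. We use this freedom to normalize.

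### 2.2 Properties of $f$

Since $G(z)=-\Xi$, identity (2.4) gives, with $D=D(x,z)$,
$$\tfrac\lambda4D^2-\tfrac{\kappa_*}2D\le f(x)-f(z)\le\tfrac\eta4D^2+\tfrac{\kappa_*}2D. \tag{2.6}$$
In particular, $f$ is coercive and $\hat x$ exists.

The next lemma is the source of the sharp constant. It applies the lower bound of Assumption 2.1 along a whole segment of matrices through the normalized error.

**Lemma 2.2.** Let $u_1,u_2$ be orthonormal, $P=u_1u_1^H+u_2u_2^H$, $a=Q(P/2)$, and $W_t=tu_1u_1^H-(1-t)u_2u_2^H$. For all $t\in[0,1]$ and $d>0$,
$$\max\big\{Q(W_t,W_1),\ Q(W_t)-2dt(1-t)\big\}\ge\lambda-\frac{ad}{2a+d}.$$

*Proof.* For $s\in[0,1]$ we have $W_s=W_t+(s-t)P$ and $Q(W_s)\ge\lambda$. With $\beta=-Q(W_t,P)$,
$$Q(W_t,W_1)=Q(W_t)-(1-t)\beta=Q(W_1)+(1-t)\big(\beta-4a(1-t)\big).$$
This is at least $\lambda$ if $\beta\le0$ or $\beta\ge4a(1-t)$.

Otherwise $a>0$ and $s=t+\beta/(4a)$ lies in $[0,1]$, so
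$$\lambda\le Q(W_s)=Q(W_t)-\frac{\beta^2}{4a}.$$
Let $\mu=\min\{\beta,2dt\}\geq0$. The maximum in the statement equals $Q(W_t)-(1-t)\mu$. Since $\beta\ge\mu$ and $t\ge\mu/(2d)$, it is at least
$$\lambda-\mu+\mu^2\Big(\frac1{4a}+\frac1{2d}\Big)\ge\lambda-\frac{ad}{2a+d}.\qquad∎$$

**Proposition 2.1.** For every noise vector and every $x\in\mathbb F^p$,
$$\Delta\,D(x,z)\le\kappa_*+\sigma(x)+\sqrt2\,\frac{\|\nabla f(x)\|}{\|x\|}, \tag{2.7}$$
where the last term is omitted if $x=0$.

*Proof.* Taking $h=z/\|z\|$ in (2.5) and using (2.3) and Lemma 2.1 i), we obtain
$$\sigma(x)\ge\lambda\|z\|^2-3\eta\|x\|^2-\kappa_*. \tag{2.8}$$
This settles the case $x=0$. Now let $x\ne0$, $E=xx^H-zz^H$ and $D=\|E\|_*$. We may assume $D>0$. Write $G=G(x)$, and let $\nu$ be the right side of (2.7).

Put $u=x/\|x\|$, and choose a unit vector $v$ with $u^Hv=0$ and $z\in V:=\operatorname{span}_{\mathbb F}\{u,v\}$. Define $a,d$ as in Lemma 2.1. Taking $h=v$ in (2.5) gives
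$$\gamma:=v^HGv+\sigma(x)\ge-2d\|x\|^2.$$
The compression of $G$ to $V$ is $\gamma vv^H+R$, where in the basis $(u,v)$
$$R=\begin{pmatrix}u^HGu&u^HGv\\ v^HGu&-\sigma(x)\end{pmatrix},\qquad \|R\|\le\sigma(x)+\sqrt2\|Gu\|.$$
As $Gu=\nabla f(x)/\|x\|$, identity (2.3) shows that every Hermitian $W$ with range in $V$ satisfies
$$Q(E,W)\le\gamma\,v^HWv+\nu\|W\|_*. \tag{2.9}$$
Note that $v^HEv=-|v^Hz|^2$. If $\gamma\ge0$, the choice $W=E$ yields $\lambda D\le\nu$, which suffices.

Suppose $\gamma<0$. In a suitable orthonormal basis $u_1,u_2$ of $V$ we have $E=DW_t$ for some $t\in[0,1]$. Computing the determinant of $E$ on $V$ in both bases gives
$$D^2t(1-t)=\|x\|^2|v^Hz|^2.$$
Therefore (2.9), applied with $W=W_1$ and with $W=E$, yields
$$Q(W_t,W_1)\le\frac\nu D,\qquad Q(W_t)-2dt(1-t)\le\frac\nu D.$$
The number $a$ agrees with that of Lemma 2.2, since $P$ is the projection onto $V$. Lemmas 2.2 and 2.1 ii) now give $\nu/D\ge\lambda-ad/(2a+d)\ge\Delta$. ∎

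**Remark 2.1.** The proof also recovers the sharp RIP threshold of [25]. If $\alpha\|W\|_F^2\le Q(W)\le\beta\|W\|_F^2$ on matrices of rank at most two, then we can take $\lambda=\alpha/2$, and $a,d\le\beta/2$. So (2.7) holds with $(3\alpha-\beta)/6$ in place of $\Delta$.

**Corollary 2.1.** If $\Delta>0$ and $D:=D(x,z)\ge2\kappa_*/\Delta$, then $\sigma(x)\ge\Delta D/4$ or $\|\nabla f(x)\|\ge\Delta D^{3/2}/60$.

*Proof.* If $\|x\|^2\ge D/100$, this follows from (2.7). Otherwise $\|z\|^2\ge0.99D$. Since $\eta<6\lambda$, inequality (2.8) then gives $\sigma(x)\ge(0.99-0.18-0.5)\lambda D\ge\Delta D/4$. ∎

We next describe $f$ near the signal. Let $\mathcal H(x):=\{h:x^Hh\in\mathbb R\}$, which is the whole space when $\mathbb F=\mathbb R$.

**Lemma 2.3.** Suppose $\lambda=\|z\|=1$, $\eta\le9$ and $\kappa_*\le1/100$. With $c_0=6.5\cdot10^{-4}$, put
$$\mathcal N:=\{x:D(x,z)\le1/16\},\qquad \mathcal S:=\{x:f(x)\le f(z)+c_0\}.$$
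Then $\mathcal S\subseteq\mathcal N$, and for all $x\in\mathcal N$ and $h\in\mathcal H(x)$,
$$\nabla^2f(x)[h,h]\ge\|h\|^2,\qquad \tfrac18\operatorname{dist}(x,\hat x)^2\le f(x)-f(\hat x)\le2\|\nabla f(x)\|^2. \tag{2.10}$$
In particular, up to a unimodular factor, $\hat x$ is unique and is the only stationary point in $\mathcal N$.

*Proof.* Outside $\mathcal N$, (2.6) gives $f(x)-f(z)\ge\frac1{16}(\frac1{64}-\frac1{200})>c_0$. Thus $\hat x\in\mathcal S\subseteq\mathcal N$.

On $\mathcal N$ we have $\|x\|^2\ge15/16$ and $\|G(x)\|\le0.6$. For $h\in\mathcal H(x)$, the matrix $xh^H+hx^H$ lies in $\mathcal D$ and has nuclear norm $2\|x\|\|h\|$ by (2.1). The Hessian bound follows from (2.5).

For aligned $x,y\in\mathcal N$ and $h=y-x$, identity (2.4) gives
$$f(y)-f(x)-\langle\nabla f(x),h\rangle\ge\big(\tfrac14\|x+y\|^2-0.3\big)\|h\|^2\ge\tfrac18\|h\|^2.$$
Taking first $x$ and then $y$ to be a global minimizer proves the remaining two inequalities. ∎

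## 3 Non-asymptotic Statistical Analysis

The noise enters the preceding bounds only through $\kappa_*$. We control it under the following condition, treating the design as fixed.

**Assumption 3.1.** The $\varepsilon_i$ are independent, and $\mathbb Ee^{s\varepsilon_i}\le e^{\varsigma^2s^2/2}$ for all real $s$.

**Lemma 3.1.** Under Assumption 3.1, for every $t>0$, with probability at least $1-2e^{-t}$,
$$\kappa_*\le\kappa_t:=6\varsigma\sqrt{\eta(p+t)/n}.$$

*Proof.* The unit sphere has a $1/4$-net with at most $9^{2p}$ points, and $\kappa_*$ is at most twice the maximum of $|u^H\Xi u|$ over the net. Each $u^H\Xi u$ is sub-Gaussian with proxy $\varsigma^2Q(uu^H)/n\le\varsigma^2\eta/n$. A union bound gives $\kappa_*^2\le8\varsigma^2\eta(2p\log9+t)/n$ with the stated probability. ∎

**Theorem 3.1.** Suppose $\eta<(3+2\sqrt2)\lambda$.

i) For every noise vector, every second-order stationary point $x$ satisfies $D(x,z)\le\kappa_*/\Delta$.

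ii) If $\kappa_*\le\Delta\|z\|^2/100$, the second-order stationary points are exactly the unimodular multiples of $\hat x$.

iii) Under Assumption 3.1, with probability at least $1-2e^{-t}$, all second-order stationary points satisfy
$$\operatorname{dist}(x,z)\le\min\Big\{\frac{6\varsigma}{\Delta\|z\|}\sqrt{\frac{\eta(p+t)}n},\ \sqrt{\frac{\kappa_t}\Delta}\Big\}.$$

For the global minimizer $\hat x$, the bounds in i) and iii) hold for any ratio $\eta/\lambda$ with $\lambda/2$ in place of $\Delta$.

*Proof.* Part i) is a case of Proposition 2.1. For ii), normalize $\lambda=\|z\|=1$. Part i) places every second-order stationary point in $\mathcal N$, and Lemma 2.3 applies. Part iii) follows from i), (2.2) and Lemma 3.1. Finally, $f(\hat x)\le f(z)$ and (2.6) give $D(\hat x,z)\le2\kappa_*/\lambda$, as in [7]. ∎

A standard testing argument shows that this rate is optimal for every admissible design.

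**Proposition 3.1.** If the $\varepsilon_i$ are i.i.d. $N(0,\varsigma^2)$, then for every estimator $\tilde x$ and every $R>0$,
$$\sup_{\|z\|=R}\mathbb E\operatorname{dist}(\tilde x,z)^2\ge\min\Big\{\frac{R^2}8,\ \frac{\varsigma^2(p-1)}{64n\eta R^2}\Big\}.$$

*Proof.* Let $q=p-1$ and $\delta^2=\min\{R^2/(2q),\ \varsigma^2/(16n\eta R^2)\}$. Consider the signals $z_\omega=(\sqrt{R^2-q\delta^2},\delta\omega)$ for $\omega\in\{\pm1\}^q$. They are pairwise aligned, so their squared distances are $4\delta^2$ times the Hamming distances.

Neighbors satisfy $D\le4\delta R$. Their data laws have Kullback–Leibler divergence at most $n\eta D^2/(2\varsigma^2)\le1/2$, and hence total variation distance at most $1/2$. By Assouad's lemma [20, Theorem 2.12], any estimate of $\omega$ has worst-case expected Hamming error at least $q/4$. Apply this to the $z_\omega$ nearest to $\tilde x$. The triangle inequality gives the lower bound $q\delta^2/4$. ∎

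## 4 Gradient Newton Method

### 4.1 Algorithmic framework

Let $\Pi(y)$ denote a minimizer of $f$ on the line $\mathbb Ry$. On any line $f$ is a quartic, so an exact line search amounts to solving a cubic equation.

> **Algorithm 1.** Given $y\in\mathbb F^p$ and an integer $K_0\ge0$, set $x^0=\Pi(y)$ and $\tau=10^{-3}/\|Y\|$, with $\tau=0$ if $Y=0$.
>
> *Phase I (rescaled gradient descent).* For $0\le k<K_0$, set $x^{k+1}=\Pi(x^k-\tau\nabla f(x^k))$.
>
> *Phase II (safeguarded Newton method).* For $k\ge K_0$, compute three directions:
> - $d_1=\nabla f(x^k)$;
> - $d_2$, a unit eigenvector for the smallest eigenvalue of $\nabla^2f(x^k)$;
> - $d_3$, the minimizer of $\langle\nabla f(x^k),h\rangle+\frac12\nabla^2f(x^k)[h,h]$ over $h\in\mathcal H(x^k)$ if the Hessian is positive definite there, and $d_3=0$ otherwise.
>
> Let $x^{k+1}$ minimize $f$ over the union of the sets $x^k+\mathbb Rd_j$, $j=1,2,3$.

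The algorithm needs no knowledge of $\lambda$, $\eta$ or the noise level, and it commutes with the rescaling of Section 2.1. *Spectral initialization* means that $y$ is an eigenvector for the largest eigenvalue of $Y$.

### 4.2 Convergence analysis

By construction, all iterates lie in $\mathcal L:=\{x:f(x)\le f(0)\}$. Put $L=500$.

**Lemma 4.1.** Suppose $\lambda=1$, $\eta\le9$ and $\max\{\|z\|^2,\kappa_*\}=1$.

i) $f(0)-f(\hat x)\le3$, and every $x\in\mathcal L$ satisfies $D(x,z)\le5$, $\|x\|\le3$ and $\|\nabla f(x)\|\le L$.

ii) On the ball $\|x\|\le4$, the Hessian has norm at most $L$ and is $L$-Lipschitz.

iii) In Phase II,
$$f(x^k)-f(x^{k+1})\ge\max\Big\{\frac{\|\nabla f(x^k)\|^2}{2L},\ \frac{\sigma(x^k)^3}{3L^2}\Big\}. \tag{4.1}$$

*Proof.* i) By (2.6), $f(0)-f(z)\le11/4$ and $f(\hat x)-f(z)\ge-1/4$. On $\mathcal L$ it also gives $D^2-2D\le11$, so $D\le5$. Now use (2.2) and Lemma 2.1 i).

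ii) By (2.5) and Lemma 2.1 i), $\|\nabla^2f(x)\|\le3\eta\|x\|^2+\eta\|z\|^2+\kappa_*$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le3\eta\|x+y\|\|x-y\|$.

iii) Apply Taylor's formula to the steps $-d_1/L$ and $\pm\sigma(x^k)d_2/L$, choosing the sign so that the linear term is nonpositive. Both steps have length at most one. ∎

#### 4.2.1 Convergence analysis for Phase I

For $\eta/\lambda$ between $3+2\sqrt2$ and $9$, spurious minimizers may exist. Phase I avoids them because it starts within $45^\circ$ of the signal and reduces this angle until it is close to the signal.

**Lemma 4.2.** Suppose $\lambda=\|z\|=1$, $\eta<9$ and $\kappa_*\le(9-\eta)/8000$. With spectral initialization and $K_0\ge C$, we have $x^{K_0}\in\mathcal S$.

*Proof.* Note that $\kappa_*\le10^{-3}$, and that $\langle Y,W\rangle=Q(zz^H,W)+\langle\Xi,W\rangle$.

*Step 1: the initial angle.* For any unit $v$ with $z^Hv=0$,
$$4Q(zz^H,zz^H-vv^H)=Q(2zz^H-vv^H)-Q(vv^H)\ge9-\eta.$$
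Hence $z^HYz-v^HYv\ge(9-\eta)/4-2\kappa_*>0$. Up to a scalar, $y=cz+sv$ for such a $v$, where $c,s\ge0$ and $c^2+s^2=1$. The compression of $Y$ to the span of $z,v$ has eigenvectors $cz+sv$ and $-sz+cv$, with eigenvalues $\mu_1\ge\mu_2$. Thus
$$0<z^HYz-v^HYv=(c^2-s^2)(\mu_1-\mu_2),$$
and $c>1/\sqrt2$.

*Step 2: descent.* Since $\mu_1\ge1-\kappa_*>0$ and $G(0)=-Y$, we have $f(x^0)<f(0)$. Also $0.999\le\|Y\|\le10$, so $10^{-4}\le\tau\le1/999<1/L$. By Lemma 4.1, $f$ does not increase in Phase I. In particular, no iterate is zero.

*Step 3: progress.* Let $x=x^k=ru$ with $r>0$ and $\|u\|=1$. Suppose $c:=|z^Hu|\ge1/\sqrt2$ and $D(x,z)>1/60$. After changing the phase of $z$, write $z=cu+sv$ with $u,v$ orthonormal and $0\le s\le c$. Put
$$E=xx^H-zz^H,\qquad T=E+s^2vv^H,\qquad N=\|E+T\|_*.$$
In the basis $(u,v)$,
$$E+T=\begin{pmatrix}2(r^2-c^2)&-2cs\\-2cs&-s^2\end{pmatrix}.$$
Its determinant is $-2s^2(r^2+c^2)\le0$, so $E+T\in\mathcal D$. Its off-diagonal entries show that $N\ge4cs\ge4s^2$. Consequently
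$$Q(E,T)=\frac{Q(E+T)-Q(s^2vv^H)}4\ge\frac{N^2-9s^4}4\ge\frac7{64}N^2,$$
and both $\|E\|_*$ and $\|T\|_*$ are at most $(N+s^2)/2\le5N/8$. It follows that $N>1/40$ and $\kappa_*\le N/20$.

Let $w=G(x)u$. Because $x$ minimizes $f$ on $\mathbb Rx$, we have $u^Hw=0$. By (2.3) and Lemma 2.1 i),
$$-2c\langle z,w\rangle=\langle G(x),T\rangle\ge\frac5{64}N^2,\qquad \|w\|\le6N.$$
The next iterate is a nonzero multiple of $u-\tau w$. Its cosine $c'=|z^Hx^{k+1}|/\|x^{k+1}\|\le1$ therefore satisfies
$$c'+18\tau^2N^2\ge c'\sqrt{1+\tau^2\|w\|^2}=|z^H(u-\tau w)|\ge c+\frac5{128}\tau N^2.$$
Thus $c'\ge c+\tau N^2/50$, and the cosine increases by at least an absolute constant.

Hence an iterate with $D(x^k,z)\le1/60$ occurs within $C$ steps. For this iterate, (2.6) gives
$$f(x^k)-f(z)\le\frac9{14400}+\frac{10^{-3}}{120}<c_0.$$
By Step 2, all later iterates remain in $\mathcal S$. ∎

#### 4.2.2 Convergence analysis for Phase II

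**Lemma 4.3.** Under the hypotheses of Lemma 2.3, suppose $x^K\in\mathcal S$ for some $K\ge K_0$. Then $\operatorname{dist}(x^k,\hat x)\to0$ quadratically. For $0<\epsilon\le1/2$, we have $\operatorname{dist}(x^k,\hat x)\le\epsilon$ whenever $k\ge K+C+\log_2\log_2(1/\epsilon)$.

*Proof.* The iterates stay in $\mathcal S\subseteq\mathcal N$. Let $\phi_k=f(x^k)-f(\hat x)$. By (2.10) and (4.1), $\phi_{k+1}\le(1-\frac1{4L})\phi_k$. After $C$ steps, therefore, $\phi_k\le1/(16L^3)$.

For such $k$, align $\hat x$ with $x^k$ and put $h=\hat x-x^k\in\mathcal H(x^k)$. Since $\nabla f(\hat x)=0$,
$$\|\nabla f(x^k)+\nabla^2f(x^k)h\|\le\tfrac L2\|h\|^2.$$
The vector $\nabla f(x^k)+\nabla^2f(x^k)d_3$ is orthogonal to $\mathcal H(x^k)$. Subtracting, pairing with $d_3-h$ and using (2.10), we get $\|d_3-h\|\le\frac L2\|h\|^2\le4L\phi_k$. Hence
$$\phi_{k+1}\le f(x^k+d_3)-f(\hat x)\le\tfrac L2\|d_3-h\|^2\le8L^3\phi_k^2,$$
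and so $8L^3\phi_{k+j}\le2^{-2^j}$. Both claims follow from $\frac18\operatorname{dist}(x^k,\hat x)^2\le\phi_k\le\frac L2\operatorname{dist}(x^k,\hat x)^2$. ∎

## 5 Oracle Convergence Analysis

We consider two regimes, each with a margin $\Gamma$ and an iteration count $K$.

- **(A) Arbitrary initialization.** Here $\eta<(3+2\sqrt2)\lambda$, the vector $y$ is arbitrary, and $K_0=0$. Put $\Gamma=\Delta/100$ and $K=C(\lambda/\Delta)^3$.
- **(B) Spectral initialization.** Here $\eta<9\lambda$, and $K_0$ is at least the absolute constant of Lemma 4.2. Put $\Gamma=(9\lambda-\eta)/8000$ and $K=K_0+C$.

**Theorem 5.1.** In either regime, Algorithm 1 has the following properties.

i) If $\kappa_*\le\Gamma\|z\|^2$, then $\hat x$ is unique up to a unimodular factor and $\operatorname{dist}(x^k,\hat x)\to0$ quadratically. For $0<\epsilon\le1/2$,
$$\operatorname{dist}(x^k,\hat x)\le\epsilon\|z\|\qquad\text{for all }k\ge K+\log_2\log_2(1/\epsilon).$$

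ii) For every noise vector, $\limsup_kD(x^k,z)$ is at most $\kappa_*/\Delta$ in regime (A), and at most $5\kappa_*/\Gamma$ in regime (B).

*Proof.* i) Normalize $\lambda=\|z\|=1$, so that Lemma 2.3 applies. In regime (B), combine Lemmas 4.2 and 4.3.

In regime (A), consider an iterate outside $\mathcal S$. If it is also outside $\mathcal N$, then $D(x^k,z)>1/16>2\kappa_*/\Delta$. Corollary 2.1 and (4.1) show that the next step lowers $f$ by at least $\Delta^3/C$. If it lies in $\mathcal N\setminus\mathcal S$, then $\|\nabla f(x^k)\|^2\ge c_0/2$ by (2.10), and the decrease is at least $c_0/(4L)$. The total decrease is at most 3, so $\mathcal S$ is reached within $C\Delta^{-3}$ steps. Now apply Lemma 4.3.

ii) In regime (A), the iterates are bounded, and (4.1) forces $\nabla f(x^k)\to0$ and $\sigma(x^k)\to0$. Every accumulation point is second-order stationary, so Theorem 3.1 i) applies.

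In regime (B), if $\kappa_*\le\Gamma\|z\|^2$, use i) and $D(\hat x,z)\le2\kappa_*/\lambda$. Otherwise Lemma 4.1 i), after rescaling, gives $D(x^k,z)\le5\max\{\|z\|^2,\kappa_*/\lambda\}\le5\kappa_*/\Gamma$. ∎

### 5.1 Analysis for the noiseless model

Taking $\kappa_*=0$ in Theorem 5.1 gives exact recovery.

**Corollary 5.1.** If all $\varepsilon_i=0$, then in either regime $\operatorname{dist}(x^k,z)\le\epsilon\|z\|$ for all $k\geq K+\log_2\log_2(1/\epsilon)$.

### 5.2 Analysis for the noisy model

**Corollary 5.2.** In either regime, suppose that Assumption 3.1 holds and
$$n\ge\frac{36\varsigma^2\eta(p+t)}{\Gamma^2\|z\|^4}.$$
With probability at least $1-2e^{-t}$, the conclusions of Theorem 5.1 i) hold and
$$\lim_{k\to\infty}\operatorname{dist}(x^k,z)=\operatorname{dist}(\hat x,z)\le\frac{12\varsigma}{\lambda\|z\|}\sqrt{\frac{\eta(p+t)}n}.$$

*Proof.* The sample size condition says that $\kappa_t\le\Gamma\|z\|^2$. Apply Theorem 5.1 and the last assertion of Theorem 3.1 on the event of Lemma 3.1. ∎

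**Remark 5.1.** The larger range also applies to GRNM itself. Let $\mathbb F=\mathbb R$ and assume the hypotheses of Theorem 3.1 ii). Suppose that the gradient phase of GRNM, run indefinitely, has an accumulation point that is not a strict saddle. This is the property for which [7] invokes its Lemma 5.1. Some such condition is necessary, since $0$ is stationary.

Both phases of GRNM use the Armijo rule along gradient-related directions, so their accumulation points are stationary [2, Proposition 1.2.1]. The point above is therefore $\pm\hat x$. If the gradient phase is long enough, the Newton phase starts and remains in $\mathcal S$, and Lemma 2.3 gives $\operatorname{dist}(x^k,\hat x)\to0$.

## 6 Extremal Examples

One family of designs shows that the preceding results are sharp. In the complex case, strictness of a local minimizer is understood up to a unimodular factor.

**Theorem 6.1.** Let $p\ge2$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. In each case below there are a design satisfying Assumption 2.1, a signal $z$, and a point $x$ with $z^Hx=0$, with the stated properties.

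i) If $1+\sqrt2\le\eta/\lambda<3+2\sqrt2$, then for a suitable noise vector, $x$ is second-order stationary and $D(x,z)=\kappa_*/\Delta=\sqrt2\|z\|^2$.

ii) If $\eta/\lambda\ge3+2\sqrt2$, then $x$ is second-order stationary for the noiseless model. If the inequality is strict, $x$ is a strict local minimizer.

iii) If $\eta/\lambda\ge9$, then for the noiseless model, $x$ is second-order stationary and is a spectral initial point. If the inequality is strict, the largest eigenvalue of $Y$ is simple and $x$ is a strict local minimizer.

*Proof.* Normalize $\lambda=1$. Write $W=\begin{pmatrix}W_{11}&w^H\\w&W'\end{pmatrix}$ and $t'=\operatorname{tr}W'$, and define
$$Q(W)=mW_{11}^2+2rW_{11}t'+(\ell-2)t'^2+2\|W'\|_F^2+4d\|w\|^2,$$
where the parameters satisfy
$$\begin{pmatrix}m&r\\r&\ell-2\end{pmatrix}\succeq0,\qquad \begin{pmatrix}m-1&r+1\\r+1&\ell-1\end{pmatrix}\succeq0,\qquad d\ge1. \tag{6.1}$$
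This form is positive definite. Diagonalizing it gives a design whose matrices span the Hermitian matrices, so every Hermitian $\Xi$ comes from some noise vector.

The lower bound in Assumption 2.1 follows from (2.1) and
$$Q(W)-2\|W\|_F^2+(\operatorname{tr}W)^2=(m-1)W_{11}^2+2(r+1)W_{11}t'+(\ell-1)t'^2+4(d-1)\|w\|^2\ge0.$$
As in Lemma 2.1 i), the upper bound need only be checked on rank-one projections. For a unit vector $u$ with $|u_1|^2=s$,
$$Q(uu^H)=ms^2+(2r+4d)s(1-s)+\ell(1-s)^2. \tag{6.2}$$

Take $z=e_2$ and $x=\sqrt\rho\,e_1$ with $\rho>0$. Let $\Xi=\xi\operatorname{diag}(1,-1,\dots,-1)$, where $\xi=m\rho-r$. By (2.3),
$$G(x)=\operatorname{diag}(0,g,g+2,\dots,g+2),\qquad g=r\rho-\ell+\xi.$$
Thus $\nabla f(x)=0$. For $h=(h_1,h')$, formula (2.5) gives
$$\nabla^2f(x)[h,h]\ge2m\rho(\operatorname{Re}h_1)^2+\chi\|h'\|^2,\qquad \chi:=(2d+r)\rho-\ell+\xi. \tag{6.3}$$
So $x$ is second-order stationary if $\chi\ge0$. If $\chi>0$, the Hessian is positive definite on $\mathcal H(x)$. Aligning nearby points with $x$ then shows that $x$ is a strict local minimizer.

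For i) and ii), put $a=(\sqrt2-1)\eta\ge1$ and
$$m=\ell=a+1,\qquad r=a-1,\qquad d=\sqrt2a.$$
Then (6.1) holds, and (6.2) equals $a+1+4(d-1)s(1-s)\le a+d=\eta$. Moreover,
$$\chi=2\eta\big(\rho-(\sqrt2-1)\big).$$
For i), choose $\rho=\sqrt2-1$. This gives $\chi=0$, $\kappa_*=\xi=\sqrt2\Delta$ and $D(x,z)=\sqrt2$. For ii), choose $\rho=(a-1)/(a+1)$, so that $\xi=0$. Then $\chi$ has the sign of $\eta-(3+2\sqrt2)$.

For iii), write $\eta=9+4\epsilon$ and put
$$m=9+4\epsilon,\qquad r=3+2\epsilon,\qquad \ell=d=3+\epsilon,\qquad \rho=r/m.$$
Again (6.1) holds. Since $2r+4d=2m$ and $\ell\le m$, expression (6.2) is at most $m=\eta$. Here $\xi=0$, $\chi=\epsilon$, and
$$Y=\operatorname{diag}(3+2\epsilon,\ 3+\epsilon,\ 1+\epsilon,\dots,1+\epsilon).$$
Hence $e_1$ is a leading eigenvector. On $\mathbb Fe_1$ the function $f$ is a strictly convex quadratic in the squared norm, so $\Pi(e_1)=\pm x$. ∎

Part i) also shows that the noise condition in Theorem 3.1 ii) is optimal up to an absolute factor.

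**Remark 6.1.** The strict minimizers in ii) and iii) trap, from an open set of initial points, any descent method whose step length tends to zero with the gradient. This includes GRNM with any parameters.

The exact line searches of Algorithm 1 do not escape from $x$ either. Building the example with a ratio just above the threshold, we may assume $0<\chi<2m\rho$. At $x$ we then have $d_1=d_3=0$, while $d_2=\pm e_2$ over $\mathbb R$ and $d_2=\pm\mathrm ie_1$ over $\mathbb C$. In the real case $f(x+te_2)-f(x)=\chi t^2/2+\ell t^4/4$. In the complex case the line lies in $\mathbb Fe_1$, on which $x$ minimizes $f$.

## 7 Conclusion

Under the frame condition of [7], the least squares objective is guaranteed to have no spurious second-order stationary points in the noiseless model exactly when $\eta/\lambda<3+2\sqrt2$. With spectral initialization, the exact threshold for local search is $9$. Below these thresholds, a gradient Newton method attains the minimax rate for real and complex signals, and it finds the global estimator when the noise is small. The sharpness statements concern local search on (1.1) and do not assert hardness for other algorithms. The absolute constants in the noise conditions and iteration counts have not been optimized.
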